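\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\Fr}{\mathsf{F}}
\newcommand{\cross}{\mathsf{cross}}
\newcommand{\Dkl}{D_{\mathrm{KL}}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\acc}{\alpha^{(\mathsf{cc})}}
\newcommand{\asc}{\alpha^{(\mathsf{sc})}}

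\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\title{A Short Proof of the Minimax Lower Bounds for\\
Distributed Covariance Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rahmani, Yassaee and Aref proved nearly tight minimax lower bounds for
estimating a covariance matrix when the coordinates of the data are divided
between agents with limited communication. Their main tool is a formula for the
conditional strong data processing (C--SDPI) coefficient of a Gaussian channel
with a random state. We give short, self-contained proofs of the formula and of
the lower bounds. The formula comes from integrating one Cauchy--Schwarz
inequality along the Ornstein--Uhlenbeck semigroup. All the lower bounds then
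come from one prior, the uniform distribution on the operator-norm ball. No
Gaussian optimality argument, operator Jensen inequality, tensorization theorem
or packing construction is needed, and the constants improve slightly. One term
of the original Frobenius-norm statement is false as printed for very unbalanced
splits. We give a counterexample and prove the corrected form.
\end{abstract}

\tableofcontents

\section{Introduction}

Two agents hold $d_1$ and $d_2$ coordinates of the same $m$ independent samples
of a sub-Gaussian vector in $\R^d$, where $d=d_1+d_2$. Agent $k$ sends $B_k$
bits to a server, which must estimate the covariance matrix. The main theorem of
Rahmani, Yassaee and Aref \cite[Theorems 4.1 and 4.2]{RYA} bounds the minimax
error from below in the operator and Frobenius norms. In particular, a small
operator-norm error $\varepsilon$ requires $m=\Omega(d/\varepsilon^2)$ and
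$B_k=\Omega(dd_k/\varepsilon^2)$. An information-theoretic proof of such a bound
has to answer two questions:
\begin{enumerate}
\item How much information can the messages carry about a random
cross-covariance matrix?
\item How much information does the server need to estimate that matrix?
\end{enumerate}

In \cite{RYA} the first question is answered by computing a C--SDPI coefficient.
The computation smooths a variational problem, proves that a convexified version
has a minimizer, and shows that the minimizer is Gaussian by the doubling trick
of Geng and Nair \cite{GN} and the Darmois--Skitovich theorem. It then removes
the smoothing and treats Gaussian inputs by the operator Jensen inequality. A
tensorization theorem passes to $m$ samples. The second question is answered by
an averaged Fano method, applied to packings in each of the two norms that are
symmetrized by signed permutations.

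We answer both questions by direct calculation. Relative entropy is an integral
of Fisher information. The Fisher information at the output of a Gaussian
channel with matrix $\bA$ has an upper bound that is \emph{linear} in
$\bA^\top\bA$, so it can be averaged over $\bA$. This settles the first
question. For the second, a uniformly random contraction is already isotropic
and has large differential entropy, and these are the only properties we need.

\subsection{Prior Works}

\subsubsection{Prior Works on Distributed Covariance Matrix Estimation}

Hadar, Liu, Polyanskiy and Shayevitz \cite{HLPS} used strong data processing to
determine the communication cost of estimating a scalar correlation. The matrix
problem was studied in \cite{RYMA} and then in \cite{RYA}. We keep the overall
plan of \cite{RYA}: hide the parameter in the off-diagonal block of a Gaussian
covariance, and bound the information by a contraction coefficient averaged over
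that parameter. The C--SDPI of \cite{RYA} has since been applied to sparse
cross-covariances by Tan and Han \cite{TH}, and to private estimation by Zare
Moayedi, Yassaee, Halvachi and Najafi \cite{ZYHN}. The latter paper also uses a
parameter ranging over the operator-norm ball, with a generalized Fano
inequality.

Using a continuous prior and Shannon's rate--distortion lower bound in place of
a packing is a standard method \cite{PW}. Xu and Raginsky \cite{XR} combined it
with strong data processing in decentralized estimation, and Ma and Wu \cite{MW}
used volumes of matrix balls for centralized covariance estimation. Our volume
estimate uses the classical row-by-row integration over matrix balls, as in Hua
\cite{Hua}.

\subsubsection{Prior Works on Strong Data Processing and Entropy Inequalities}

Strong data processing inequalities go back to Ahlswede and G\'acs \cite{AG}.
Proving an entropy inequality by integrating a Fisher information inequality is
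the method of Stam \cite{Stam} and of Bakry and \'Emery (see \cite{BGL}). The
arguments closest to our Section~\ref{sec:csdpi} are the semigroup proof of the
Gaussian logarithmic Sobolev inequality and the entropic proofs of the geometric
Brascamp--Lieb inequality by Carlen and Cordero-Erausquin
\cite[Proposition 3.3]{CC} and by Barthe, Cordero-Erausquin, Ledoux and Maurey
\cite[Section 6]{BCLM}. Those proofs sum the Fisher informations of marginals.
We apply the same idea to noisy linear images. The technique is therefore
classical; our contribution is to show that it gives the theorem of \cite{RYA}
directly.

\subsection{Main Contributions}

\begin{itemize}
\item We reprove the exact C--SDPI formula \cite[Theorem 3.3]{RYA}, for every
state distribution and including singular noise (Theorem~\ref{thm:csdpi}).
\item We prove the minimax lower bounds for all dimensions, sample sizes and
budgets, with the constant $1/30$ in place of $1/32$
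(Theorems~\ref{thm:cross} and~\ref{thm:full}). Only the Frobenius norm needs an
argument, since the operator-norm bounds follow from it.
\item We show that one truncation level in \cite[Theorem 4.2]{RYA} must be of
order $\sqrt{d_1\wedge d_2}$, not $\sqrt d$ (Remark~\ref{rem:compare}). Apart
from this necessary correction, our statements imply the original ones term by
term.
\end{itemize}
We use no result of \cite{RYA}. The outside facts we need are textbook
properties of entropy, mutual information and the Ornstein--Uhlenbeck semigroup.
The achievability and interactive results of \cite{RYA} are separate theorems
and are not treated here.

\subsection{Paper Structure}

Section~\ref{sec:prelim} contains two elementary lemmas, and
Section~\ref{sec:csdpi} computes the C--SDPI coefficient. The lower bounds are
stated in Section~\ref{sec:dcme} and proved in Section~\ref{sec:proof}.
Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:counter} gives the
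counterexample.

\subsection{Notations}

Logarithms are natural, so $B$ bits equal $B\ln2$ nats. We write $H$, $h$ and
$I$ for entropy, differential entropy and mutual information, and $\gamma_p$ for
$\cN(0,\bI_p)$. The Euclidean, operator and Frobenius norms are $|\cdot|$,
$\|\cdot\|_\op$ and $\|\cdot\|_\Fr$. A \emph{contraction} is a matrix of
operator norm at most $1$, and $\cB_{q,p}$ is the set of $q\times p$
contractions. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

\section{Preliminaries}\label{sec:prelim}

\subsection{Gaussian Averaging Operators}

For $\bA\in\cB_{q,p}$ and a bounded or nonnegative measurable function $f$ on
$\R^p$, define the Mehler operator
\[
T_\bA f(y):=\E f\bigl(\bA^\top y+(\bI_p-\bA^\top\bA)^{1/2}\bG\bigr),
\qquad y\in\R^q,\quad \bG\sim\gamma_p .
\]
It acts on vector-valued functions coordinatewise. Adding the covariances of
independent Gaussian vectors gives
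\begin{equation}\label{eq:mehler}
\int T_\bA f\,d\gamma_q=\int f\,d\gamma_p,
\qquad T_\bB T_\bA=T_{\bB\bA}.
\end{equation}
In every dimension, the Ornstein--Uhlenbeck semigroup is $P_t:=T_{e^{-t}\bI}$.
Hence
\begin{equation}\label{eq:commute}
P_tT_\bA=T_{e^{-t}\bA}=T_\bA P_t .
\end{equation}
With $\gamma$ the standard Gaussian measure on the domain of $f$, put
\[
\Ent(f):=\int f\ln f\,d\gamma-\Bigl(\int f\,d\gamma\Bigr)\ln\int f\,d\gamma,
\qquad
J(f):=\int\frac{|\nabla f|^2}{f}\,d\gamma .
\]

\begin{lem}[de Bruijn's identity]\label{lem:debruijn}
If $f$ is measurable and lies between two positive constants, then
$\Ent(f)=\int_0^\infty J(P_tf)\,dt$.
\end{lem}

\begin{proof}
For $t>0$, the function $f_t=P_tf$ lies between the same constants. It is
smooth, its spatial derivatives are bounded locally uniformly in $t$, and
$\partial_tf_t=\Delta f_t-x\cdot\nabla f_t$ (see \cite[Section 2.7]{BGL}).
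Gaussian integration by parts gives $\frac{d}{dt}\Ent(f_t)=-J(f_t)$. Integrate
in $t$, using that $f_t\to f$ as $t\to0$ and $f_t\to\int f\,d\gamma$ as
$t\to\infty$, both in $L^2(\gamma)$.
\end{proof}

\subsection{The Uniform Distribution on the Operator-Norm Ball}

\begin{lem}\label{lem:ball}
Let $\bD$ be uniform on $\cB_{q,p}$, and put $r=p\wedge q$ and $n=p\vee q$. Then
\[
\E[\bD^\top\bD]\preceq\frac rp\,\bI_p
\qquad\text{and}\qquad
h(\bD)\ge-pq\ln\sqrt n .
\]
\end{lem}

\begin{proof}
The matrices $\bD$ and $\bD\bU$ have the same law for every orthogonal $\bU$, so
$\E[\bD^\top\bD]$ is a multiple of $\bI_p$. Its trace is
$\E\|\bD\|_\Fr^2\le r$, which proves the first claim.

Let $V_j$ be the volume of $\cB_{j,n}$, with $V_0=1$. Consider a $j\times n$
matrix whose first row is $u^\top$, with $|u|<1$, and whose other rows form
$\bW$. It is a contraction exactly when $\bW^\top\bW\preceq\bI-uu^\top$, that
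is, when $\bW\in\cB_{j-1,n}\,(\bI-uu^\top)^{1/2}$. Since
$\det(\bI-uu^\top)=1-|u|^2$, for $1\le j\le n$ we get
\[
\frac{V_j}{V_{j-1}}=\int_{|u|<1}(1-|u|^2)^{(j-1)/2}\,du
\;\ge\;\Bigl(\frac2n\Bigr)^{n/2}2^{-n/2}=n^{-n/2}.
\]
The inequality keeps only the cube $\max_i|u_i|\le(2n)^{-1/2}$, on which
$|u|^2\le1/2$. Transposition preserves volume, so
$h(\bD)=\ln V_r\ge-rn\ln\sqrt n$.
\end{proof}

\section{Conditional Strong Data Processing Inequality}\label{sec:csdpi}

For $\bA\in\cB_{q,p}$ and a distribution $Q$ on $\R^p$, let $Q^\bA$ be the
output law of the channel
\begin{equation}\label{eq:channel}
\bY=\bA\bX+(\bI_q-\bA\bA^\top)^{1/2}\bG,
\qquad \bX\sim Q\text{ and }\bG\sim\gamma_q\text{ independent}.
\end{equation}
The input $\gamma_p$ produces the output $\gamma_q$.

\begin{dfn}[C--SDPI coefficient \cite{RYA}]
Let the state $\bA$ be a random element of $\cB_{q,p}$, independent of the input
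and the noise. The C--SDPI coefficient of \eqref{eq:channel} is
\[
\mathsf s:=\sup_{Q:\ 0<\Dkl(Q\|\gamma_p)<\infty}
\frac{\E_\bA\Dkl(Q^\bA\|\gamma_q)}{\Dkl(Q\|\gamma_p)} .
\]
\end{dfn}

\begin{thm}\label{thm:csdpi}
For every law of $\bA$, we have $\mathsf s=\|\E[\bA^\top\bA]\|_\op$.
\end{thm}

\begin{proof}
Put $\lambda=\|\E[\bA^\top\bA]\|_\op$. The input $\cN(\mu,\bI_p)$ produces the
output $\cN(\bA\mu,\bI_q)$, and the ratio of divergences is
$\E|\bA\mu|^2/|\mu|^2$. Thus $\mathsf s\ge\lambda$.

For the converse, let $f=dQ/d\gamma_p$. For fixed $\bA$ and input $\gamma_p$,
the law of $\bX$ given $\bY=y$ is $\cN(\bA^\top y,\bI_p-\bA^\top\bA)$. Therefore
$\frac{dQ^\bA}{d\gamma_q}(y)=\E[f(\bX)\mid\bY=y]=T_\bA f(y)$, and we must show
\begin{equation}\label{eq:goal}
\E_\bA\Ent(T_\bA f)\le\lambda\Ent(f).
\end{equation}

Let $g$ be smooth, with bounded gradient, and lie between two positive
constants. Differentiating under the expectation gives
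$\nabla T_\bA g=T_\bA(\bA\nabla g)$. By the Cauchy--Schwarz inequality,
\[
\frac{|\nabla T_\bA g|^2}{T_\bA g}
\le T_\bA\Bigl(\frac{|\bA\nabla g|^2}{g}\Bigr).
\]
Integrating by \eqref{eq:mehler} and averaging over $\bA$, we obtain
\begin{equation}\label{eq:fisher}
\E_\bA J(T_\bA g)
\le\int\frac{\nabla g^\top\,\E[\bA^\top\bA]\,\nabla g}{g}\,d\gamma_p
\le\lambda J(g).
\end{equation}
If $f$ lies between two positive constants, then Lemma~\ref{lem:debruijn},
\eqref{eq:commute} and \eqref{eq:fisher} with $g=P_tf$ give
\[
\E_\bA\Ent(T_\bA f)=\int_0^\infty\E_\bA J(T_\bA P_tf)\,dt
\le\lambda\int_0^\infty J(P_tf)\,dt=\lambda\Ent(f).
\]

For a general density $f$ with $\Ent(f)<\infty$, apply this to
$f_j=(f\wedge j)+1/j$. Dominated convergence gives $\int f_j\,d\gamma_p\to1$ and
$\Ent(f_j)\to\Ent(f)$. Monotone convergence for $f\wedge j$ gives
$T_\bA f_j\to T_\bA f$ pointwise. Since $x\ln x\ge-1/e$, Fatou's lemma in
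$(\bA,y)$ yields \eqref{eq:goal}.
\end{proof}

\begin{remark}[Tensorization]
Using the channel $m$ times with a common state is the channel
\eqref{eq:channel} with the block-diagonal matrix $\bI_m\otimes\bA$.
Theorem~\ref{thm:csdpi} applies to it directly and gives the same coefficient.
\end{remark}

\section{Application: Distributed Covariance Matrix Estimation}\label{sec:dcme}

\subsection{Problem Formulation}

Let $\mathcal P$ be the class of laws of $\sigma$-sub-Gaussian vectors
$\bZ\in\R^d$, meaning that
$\E e^{v^\top(\bZ-\E\bZ)}\le e^{\sigma^2|v|^2/2}$ for all $v\in\R^d$. It
contains $\cN(0,\bC)$ whenever $0\preceq\bC\preceq\sigma^2\bI$. There are $m$
i.i.d.\ samples from some $P\in\mathcal P$ with covariance $\bC$. Agent~1 sees
the first $d_1\ge1$ coordinates of each sample, and Agent~2 sees the other
$d_2\ge1$. Agent $k$ sends a function $M_k$ of its data that takes at most
$2^{B_k}$ values. The server computes its estimate from $M=(M_1,M_2)$.

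Let $\bC_{21}$ be the lower-left $d_2\times d_1$ block of $\bC$. For
$\ast\in\{\op,\Fr\}$, the minimax errors are
\[
\cM_\ast:=\inf\sup_{P\in\mathcal P}\E\|\widehat\bC-\bC\|_\ast,
\qquad
\cM_\ast^{(\cross)}:=\inf\sup_{P\in\mathcal P}
\E\|\widehat\bC_{21}-\bC_{21}\|_\ast,
\]
where the infima range over the encoders and the decoder.

\subsection{Minimax Lower Bounds}

Write $d_{\min}=d_1\wedge d_2$ and $d_{\max}=d_1\vee d_2$. The communication
term and the sample term of \cite{RYA}, and their truncated maximum, are
\[
\acc:=\sqrt{\frac{d_{\max}}2\Bigl(\frac{d_1}{B_1}\vee\frac{d_2}{B_2}\Bigr)},
\qquad
\asc:=\sqrt{\frac d{3m}},
\qquad
\alpha:=(\acc\vee\asc)\wedge2 .
\]

\begin{thm}[Cross-covariance]\label{thm:cross}
\[
\cM_\op^{(\cross)}\ge\frac{\sigma^2}{30}\,\alpha,
\qquad
\cM_\Fr^{(\cross)}\ge\frac{\sigma^2}{30}\,\alpha\sqrt{d_{\min}} .
\]
\end{thm}

\begin{thm}[Full covariance]\label{thm:full}
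We have $\cM_\op\ge\cM_\op^{(\cross)}\ge\sigma^2\alpha/30$, and
\begin{equation}\label{eq:full}
\cM_\Fr\ge\frac{\sigma^2}{30}\max\Bigl\{
\alpha\sqrt{d_{\min}},\quad
\frac d{3\sqrt m}\wedge\sqrt d,\quad
\max_{k=1,2}\sqrt{d_k}\;2^{-5B_k/d_k^2}\Bigr\}.
\end{equation}
\end{thm}

\begin{remark}[Comparison with the original statements]\label{rem:compare}
The operator-norm bounds of \cite{RYA} are $\sigma^2\alpha/32$. With
$\acc_\Fr:=\sqrt{d_{\min}/7}\;\acc$, the Frobenius-norm bounds printed there are
\begin{align}
\cM_\Fr^{(\cross)}&\ge\frac{\sigma^2}{32}
\Bigl(\Bigl(\acc_\Fr\vee\sqrt{\tfrac{d_{\min}}{14}}\,\asc\Bigr)
\wedge\frac{\sqrt{d_{\min}}}7\Bigr),\label{eq:old-cross}\\
\cM_\Fr&\ge\frac{\sigma^2}{32}\max\Bigl\{
\acc_\Fr\wedge\frac{\sqrt d}7,\quad
\frac d{\sqrt{42m}}\wedge\frac{\sqrt d}7,\quad
\frac47\max_{k=1,2}\sqrt{d_k}\;2^{-16B_k/d_k^2}\Bigr\}.\label{eq:old-full}
\end{align}
Theorem~\ref{thm:cross} implies \eqref{eq:old-cross}, and \eqref{eq:full}
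implies the second and third terms of \eqref{eq:old-full}. For the first term,
\eqref{eq:full} gives $\acc_\Fr\wedge2\sqrt{d_{\min}}$. This is at least the
printed value whenever $d\le196\,d_{\min}$ or $\acc_\Fr\le2\sqrt{d_{\min}}$.

In general the printed first term is false: Appendix~\ref{app:counter} shows that
its truncation level cannot have larger order than $\sqrt{d_{\min}}$. The slip
is in the statement. The argument in \cite[Section 5]{RYA} arrives at the level
$\sqrt{d_{\min}}/7$, which \eqref{eq:full} covers.
\end{remark}

\subsection{Multi-Agent Scenario}

Suppose that $K\ge2$ agents hold $d_1,\dots,d_K$ coordinates, with
$d=\sum_kd_k$. As in \cite{RYA}, merging all agents other than Agent $k$ can
only help. This gives a two-agent problem with $d_{\max}\ge d/2$, so
Theorem~\ref{thm:full} yields
\[
\cM_\op\ge\frac{\sigma^2}{30}
\Bigl(\Bigl(\max_k\sqrt{\frac{dd_k}{4B_k}}\vee\sqrt{\frac d{3m}}\Bigr)
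\wedge2\Bigr).
\]

\section{Proof of Lower Bounds via a Uniform Prior}\label{sec:proof}

Throughout this section, $\bD$ is uniform on $\cB_{q,p}$, and $r=p\wedge q$ and
$n=p\vee q$. We fix an arbitrary scheme and bound its worst-case error from
below by its average error under a prior built from $\bD$.

\subsection{From Information to Estimation Error}

The next lemma is Shannon's lower bound for this prior.

\begin{lem}\label{lem:shannon}
If $M$ is a random variable with finitely many values and $\widehat\bD$ is a
function of $M$, then
\[
\E\|\bD-\widehat\bD\|_\Fr\ge\frac{\sqrt r}{2e}\,e^{-I(\bD;M)/(pq)} .
\]
\end{lem}

\begin{proof}
Put $\bW=\bD-\widehat\bD$ and $\ell=\frac1{pq}\sum_{i,j}\E|W_{ij}|$. Comparison
with the Laplace density $(2\ell)^{-pq}\exp(-\sum_{i,j}|w_{ij}|/\ell)$ gives
$h(\bD\mid M)\le h(\bW)\le pq\ln(2e\ell)$. By Lemma~\ref{lem:ball},
\[
I(\bD;M)=h(\bD)-h(\bD\mid M)\ge-pq\ln(2e\ell\sqrt n).
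\]
Solve for $\ell$, and use $\E\|\bW\|_\Fr\ge\sqrt{pq}\,\ell=\sqrt{rn}\,\ell$.
\end{proof}

\subsection{Construction of the Gaussian Family}

For $0<\delta\le2/3$, draw the $m$ samples, given $\bD$, from
$\cN(0,\bC_\bD)$, where
\begin{equation}\label{eq:family}
\bC_\bD:=\frac{3\sigma^2}5
\begin{bmatrix}\bI_p&\delta\bD^\top\\ \delta\bD&\bI_q\end{bmatrix}.
\end{equation}
The eigenvalues of $\bC_\bD$ lie in
$\frac{3\sigma^2}5[1-\delta,1+\delta]\subseteq(0,\sigma^2]$, so this law is
$\sigma$-sub-Gaussian. By Lemma~\ref{lem:shannon}, every estimate of the block
$\frac35\sigma^2\delta\bD$ computed from $M$ has expected Frobenius error at
least
\begin{equation}\label{eq:master}
\frac{3\sigma^2\delta\sqrt r}{10e}\,e^{-I(\bD;M)/(pq)} .
\end{equation}
Since $e^{16/15}<3$, it follows that
\begin{equation}\label{eq:small}
I(\bD;M)\le\frac{pq}{15}
\quad\Longrightarrow\quad
\text{the expected Frobenius error is at least }\frac{\sigma^2\delta\sqrt r}{10}.
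\end{equation}

\subsection{Bounding the Mutual Information}

\begin{lem}\label{lem:info}
In the model \eqref{eq:family} with $p+q=d$,
\begin{equation}\label{eq:sample}
I(\bD;M)\le\tfrac9{10}\,mr\delta^2 .
\end{equation}
If moreover $(p,q)=(d_1,d_2)$, then
\begin{equation}\label{eq:comm}
I(\bD;M)\le r\delta^2\Bigl(\frac{B_1}{d_1}\wedge\frac{B_2}{d_2}\Bigr)\ln2 .
\end{equation}
\end{lem}

\begin{proof}
Both parts use the standard bound $I(U;V)\le\E_U\Dkl(P_{V|U}\|R)$, valid for
every fixed law $R$. Since $M$ is a function of the samples,
\[
I(\bD;M)\le m\,\E\Dkl\bigl(\cN(0,\bC_\bD)\,\big\|\,\cN(0,\bC_{\mathbf 0})\bigr)
=-\frac m2\,\E\ln\det(\bI_q-\delta^2\bD\bD^\top)
\le\frac{mr\delta^2}{2(1-\delta^2)} .
\]
As $1-\delta^2\ge5/9$, this proves \eqref{eq:sample}.

For \eqref{eq:comm}, divide the data by $\sqrt{3\sigma^2/5}$ and stack the
samples of the two agents into $\bX\in\R^{md_1}$ and $\bY\in\R^{md_2}$. Then
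$\bX\sim\gamma_{md_1}$, the pair $(\bX,M_1)$ is independent of $\bD$, and $\bY$
is the output of the channel \eqref{eq:channel} with
$\bA=\bI_m\otimes\delta\bD$. Lemma~\ref{lem:ball} gives
$\|\E[\bA^\top\bA]\|_\op\le r\delta^2/d_1$.

Let $Q_u$ be the law of $\bX$ given $M_1=u$, so that
$\Dkl(Q_u\|\gamma_{md_1})=-\ln\Pp[M_1=u]$. Given $M_1=u$ and $\bD$, the law of
$\bY$ is $Q_u^\bA$. Since $M_2$ is a function of $\bY$,
\[
I(\bD;M)\le I(\bD;M_1,\bY)=I(\bD;\bY\mid M_1)
\le\E\,\Dkl\bigl(Q_{M_1}^\bA\,\big\|\,\gamma_{md_2}\bigr)
\le\frac{r\delta^2}{d_1}\,H(M_1).
\]
The last step applies Theorem~\ref{thm:csdpi} to each $Q_u$. Finally,
$H(M_1)\le B_1\ln2$. Exchanging the agents replaces $\bD$ by $\bD^\top$, which
is uniform on $\cB_{p,q}$, and gives the bound with $B_2/d_2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cross}}

Take $(p,q)=(d_1,d_2)$ and $\delta=\alpha/3$. At least one of the following
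cases occurs.
\begin{itemize}
\item If $\alpha\le\acc$, then
$\delta^2\le\frac n{18}\bigl(\frac{d_1}{B_1}\vee\frac{d_2}{B_2}\bigr)$, and
\eqref{eq:comm} gives $I(\bD;M)\le rn(\ln2)/18$.
\item If $\alpha\le\asc$, then $\delta^2\le d/(27m)\le2n/(27m)$, and
\eqref{eq:sample} gives $I(\bD;M)\le rn/15$.
\end{itemize}
In both cases \eqref{eq:small} applies, so
$\cM_\Fr^{(\cross)}\ge\sigma^2\alpha\sqrt{d_{\min}}/30$. The operator-norm bound
follows because $\|\bW\|_\Fr\le\sqrt{d_{\min}}\,\|\bW\|_\op$ for every
$d_2\times d_1$ matrix $\bW$. \qed

\subsection{Proof of Theorem \ref{thm:full}}

Passing to a submatrix increases neither norm. Hence Theorem~\ref{thm:cross}
gives the operator-norm bound and the first term of \eqref{eq:full}. For the
other two terms we move the block $\bD$. For an integer $t\ge2$, the balanced
split $(p,q)=(\lceil t/2\rceil,\lfloor t/2\rfloor)$ has $r\ge t/3$ and
$pq\ge2t^2/9$.

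\paragraph{Sample complexity.}
Use the balanced split of $d$ and $\delta=(\asc\wedge2)/3$. Inequality
\eqref{eq:sample} does not depend on which agent holds which coordinates, so
$I(\bD;M)\le rn/15$ as above. By \eqref{eq:small},
\[
\cM_\Fr\ge\frac{\sigma^2}{30}\sqrt{\frac d3}\,(\asc\wedge2)
\ge\frac{\sigma^2}{30}\Bigl(\frac d{3\sqrt m}\wedge\sqrt d\Bigr).
\]

\paragraph{Self-covariance.}
Let only the data of Agent $k$ depend on $\bD$, and give the other agent
independent $\cN(0,\sigma^2\bI)$ data. Then $I(\bD;M)=I(\bD;M_k)\le B_k\ln2$.
If $d_k\ge2$, give Agent $k$ the law \eqref{eq:family} with the balanced split
of $d_k$ and $\delta=2/3$. By \eqref{eq:master} and $5e\sqrt3<30$,
\[
\cM_\Fr\ge\frac{\sigma^2}{5e}\sqrt{\frac{d_k}3}\;2^{-9B_k/(2d_k^2)}
\ge\frac{\sigma^2}{30}\sqrt{d_k}\;2^{-5B_k/d_k^2}.
\]
If $d_k=1$, take $p=q=1$ and give Agent $k$ the law
$\cN(0,\sigma^2(1+\bD)/2)$. Lemma~\ref{lem:shannon} gives
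$\cM_\Fr\ge\sigma^22^{-B_k}/(4e)$, which again exceeds the required bound. \qed

\section{Conclusion}\label{sec:conclusion}

The lower bounds of \cite{RYA} rest on two facts. A Gaussian channel with a
random matrix $\bA$ contracts Fisher information on average by the factor
$\|\E[\bA^\top\bA]\|_\op$, and so it contracts relative entropy by the same
factor. A uniformly random $q\times p$ contraction cannot be estimated
accurately without order $pq$ nats of information. Together with one Gaussian
divergence computation, these facts give every term of the bounds in both norms.

\begin{thebibliography}{99}

\bibitem{AG} R.~Ahlswede and P.~G\'acs. Spreading of sets in product spaces and
hypercontraction of the Markov operator. \emph{Ann. Probab.} 4 (1976).

\bibitem{BGL} D.~Bakry, I.~Gentil and M.~Ledoux. \emph{Analysis and Geometry of
Markov Diffusion Operators}. Springer, 2014.

\bibitem{BCLM} F.~Barthe, D.~Cordero-Erausquin, M.~Ledoux and B.~Maurey.
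Correlation and Brascamp--Lieb inequalities for Markov semigroups.
arXiv:0907.2858.

\bibitem{CC} E.~A.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy
and its relation to Brascamp--Lieb type inequalities. arXiv:0710.0870.

\bibitem{GN} Y.~Geng and C.~Nair. The capacity region of the two-receiver
Gaussian vector broadcast channel with private and common messages.
\emph{IEEE Trans. Inform. Theory} 60 (2014).

\bibitem{HLPS} U.~Hadar, J.~Liu, Y.~Polyanskiy and O.~Shayevitz. Communication
complexity of estimating correlations. \emph{STOC}, 2019.

\bibitem{Hua} L.~K.~Hua. \emph{Harmonic Analysis of Functions of Several Complex
Variables in the Classical Domains}. American Mathematical Society, 1963.

\bibitem{MW} Z.~Ma and Y.~Wu. Volume ratio, sparsity, and minimaxity under
unitarily invariant norms. arXiv:1306.3609.

\bibitem{PW} Y.~Polyanskiy and Y.~Wu. \emph{Information Theory: From Coding to
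Learning}. Cambridge University Press, 2025.

\bibitem{RYA} M.~R.~Rahmani, M.~H.~Yassaee and M.~R.~Aref. Fundamental limits of
distributed covariance matrix estimation via a conditional strong data
processing inequality. arXiv:2507.16953, July 2025.

\bibitem{RYMA} M.~R.~Rahmani, M.~H.~Yassaee, M.~A.~Maddah-Ali and M.~R.~Aref.
Fundamental limits of distributed covariance matrix estimation under
communication constraints. \emph{ICML}, PMLR 235 (2024), 41927--41958.

\bibitem{Stam} A.~J.~Stam. Some inequalities satisfied by the quantities of
information of Fisher and Shannon. \emph{Information and Control} 2 (1959).

\bibitem{TH} J.~Y.~Tan and G.~Han. Information-theoretic bounds for sparse
covariance estimation in the vertical-split distributed model.
arXiv:2606.07124.

\bibitem{XR} A.~Xu and M.~Raginsky. Information-theoretic lower bounds on Bayes
risk in decentralized estimation. arXiv:1607.00550.

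\bibitem{ZYHN} R.~Zare Moayedi, M.~H.~Yassaee, P.~Halvachi and A.~Najafi. Tight
bounds for vertically distributed differentially private covariance estimation
via a quasi-Gaussian exponential mechanism. arXiv:2612.20070.

\end{thebibliography}

\appendix

\section{The Truncation Level in the Frobenius-Norm Bound}\label{app:counter}

Take $d_1\ge d_2$ and $B_2=1$. Then $\acc_\Fr\ge\sqrt{d_1/14}\ge\sqrt d/7$, so
\eqref{eq:old-full} would give $\cM_\Fr\ge\sigma^2\sqrt d/224$ for all $m$ and
$B_1$.

Let Agent~1 send the point nearest to its sample covariance in a fine finite net
of the compact set $\{\bW:0\preceq\bW\preceq\sigma^2\bI_{d_1}\}$. Central fourth
moments are uniformly bounded over $\mathcal P$. So for $m$ and $B_1$ large
enough, this estimates the upper-left block of $\bC$ with expected Frobenius
error at most $\sigma^2/2$, uniformly over $\mathcal P$. The server sets all
other entries to zero, which gives a positive semidefinite estimate.

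The omitted entries lie in the last $d_2$ rows and columns of $\bC$. Each of
these has Euclidean norm at most $\|\bC\|_\op\le\sigma^2$. Hence
\[
\cM_\Fr\le\frac{\sigma^2}2+\sigma^2\sqrt{2d_2}\le2\sigma^2\sqrt{d_{\min}} .
\]
This contradicts \eqref{eq:old-full} when $d>448^2\,d_{\min}$. It also shows
that the level $2\sqrt{d_{\min}}$ at which \eqref{eq:full} truncates the
communication term has the best possible order.

\end{document}
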